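# EXACT MINIMAX EXPONENTS FOR ESTIMATING INTEGRALS OF ANALYTIC RANDOM FIELDS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A weighted integral over a compact set $E\subset\mathbb R^d$, such as a convex body, is estimated from $N$ values of a random field. The field belongs to a Hardy class on a complex neighbourhood $\Omega$ of $E$, such as a bounded convex domain invariant under conjugation. The sampling points may depend on the weight.

We prove that for the least favourable bounded weight the minimax mean squared error is $\exp\{-(4\pi+o(1))(\kappa_d\,d!\,N/C)^{1/d}\}$. Here $C$ is the Monge–Ampère capacity of $E$ in $\Omega$, and $\kappa_1=1$, $\kappa_2=2$, $\kappa_d=d+1$ for $d\ge3$. When $d\ge3$, the same formula holds for almost every smooth weight with respect to a Gaussian measure. The exponent is attained by linear estimators with coefficients of size $\exp o(N^{1/d})$. Nonlinear, sequential and randomized procedures do not improve it.

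## 1. INTRODUCTION

A weighted integral of a random field,
$$I_\phi(X)=\int_E\phi(t)X(t)\,dt,\qquad E\subset\mathbb R^d,$$
usually has to be estimated from the values of $X$ at finitely many sites. Both the sites and the estimator are to be chosen, and one wants to know how fast the best mean squared error decreases with the number $N$ of sites.

For finite smoothness the error decreases like a power of $N$; see Sacks and Ylvisaker (1966), Benhenni and Cambanis (1992), and Ritter (2000) for fields. Benhenni and Istas (1998) asked for the exact rate in the analytic case. They introduced Hardy classes $\mathbf H^p$ of processes on the unit disc, identified the minimax risk on $(-1,1)$ with a squared deterministic quadrature error, and showed that linear estimators are optimal. For $p>1$ they obtained bounds of the form $\exp(-c\sqrt N)$. The sharp $c$ for the constant weight follows from Andersson and Bojanov (1984). If the interval lies strictly inside the domain of analyticity, convergence is geometric. For positive weights, Gauss-type nodes then double the exponent given by interpolation (Bakhvalov (1967)).

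In several variables the corresponding approximation problem is solved. Let $C(E,\Omega)$ be the relative capacity of $E$ in a strictly hyperconvex domain $\Omega\subset\mathbb C^d$. The Kolmogorov $N$-width on $E$ of the unit ball of $H^\infty(\Omega)$ is $\exp\{-(\gamma+o(1))N^{1/d}\}$, where
$$\gamma=2\pi\left(\frac{d!}{C(E,\Omega)}\right)^{1/d}.\tag{1.1}$$
This is the theorem of Zakharyuta and Nivoche; see Nivoche (2004), Bandtlow and Nivoche (2022), and Finski (2026) for related entropy results. Integrating an interpolant therefore gives a mean squared error at most $\exp\{-(2\gamma+o(1))N^{1/d}\}$.

How much is gained by adapting the sites to the weight? An observation carries $d+1$ parameters, one coefficient and $d$ coordinates, and this count guides the numerical construction of cubature rules (Xiao and Gimbutas (2010)). But the sites must be real, and exactness on polynomials says little about analytic integrands unless the coefficients are controlled. We know of no determination of the exponent for general domains when $d\ge2$.

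We determine it here under assumptions (A1) and (A2) of Section 2. They require $E$ to lie strictly inside $\Omega$, unlike the interval of Benhenni and Istas. Put
$$\kappa_d=\min(2^{d-1},d+1),$$
which gives the sequence $1,2,4,5,6,\dots$ Theorem 7.1 states that in every dimension the minimax risk, maximized over the weights with $|\phi|\le1$, is
$$\exp\{-(2\gamma+o(1))(\kappa_dN)^{1/d}\}.\tag{1.2}$$
For $d\ge3$, this is also the risk for almost every individual smooth weight. Special weights may have a smaller risk. Section 3 describes analytic functions locally as band-limited functions. The lower bounds are Theorems 4.2 and 4.3. In Section 5 we construct nondegenerate rules for the *zero* functional, and in Theorem 6.1 we deform them into estimators of any $I_\phi$.

Several ideas come from earlier work. Lemma 3.1 is a relative version of formulas of Bedford and Taylor (1986) and Burns, Levenberg, Ma'u and Révész (2010). Local Paley–Wiener models of polynomial spaces are studied by Huang (2026). Section 4 uses the counting method of Warren (1968) and a Hankel rank argument in the spirit of Adamjan, Arov and Krein (1971). Section 5 uses degenerations like those of de Boor and Ron (1990) and Draisma (2008). It is related to the rank bounds of Blekherman and Teitler (2015), which correspond to a factor $(d+1)/2$, and to the factor 2 found for ternary forms by De Paris (2016). Section 6 uses the weak limits of Beurling (1989) and the iteration of Graves (1950).

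## 2. NOTATIONS AND DEFINITIONS

We write psh for plurisubharmonic, $\|f\|_S=\sup_S|f|$, and $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$. The volume or cardinality of $S$ is $|S|$. We assume throughout:

**(A1)** $E\subset\mathbb R^d$ is nonempty and compact. Each of its points is an endpoint of a nondegenerate segment whose other points are interior to $E$.

**(A2)** $\Omega=\{\rho<0\}$ is connected and contains $E$. The function $\rho$ is continuous and psh on $\mathbb C^d$, tends to $+\infty$ at infinity, and satisfies $\rho(\bar z)=\rho(z)$.

Convex bodies and closures of bounded Lipschitz domains satisfy (A1). Every bounded convex neighbourhood of $E$ that is open and invariant under conjugation satisfies (A2). We normalize $\rho$ so that $\rho\le-1$ on $E$, and fix $z_0\in\Omega$.

**DEFINITION 2.1.** Let $X$ be analytic in quadratic mean on $\Omega$ and real on $E$. It belongs to $\mathbf H^\infty$ if $\mathbb E|X(z)|^2\le1$ on $\Omega$. It belongs to $\mathbf H^p$, $1\le p<\infty$, if $(\mathbb E|X(z)|^2)^{p/2}$ has a harmonic majorant whose value at $z_0$ is at most 1.

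For the unit disc and $z_0=0$ these are the classes of Benhenni and Istas. We have $\mathbf H^\infty\subset\mathbf H^p$. By Harnack's inequality, $\mathbb E|X(z)|^2$ is bounded on compact subsets of $\Omega$, uniformly on $\mathbf H^p$. We use versions with holomorphic paths.

A linear rule of size $N$ is $L(f)=\sum_{j=1}^Na_jf(t_j)$, with $a_j\in\mathbb R$ and $t_j\in E$. For real $\phi\in L^1(E)$, the linear minimax risk is
$$r_N(\phi)=\inf_L\sup_{X\in\mathbf H^p}\mathbb E\,(I_\phi(X)-L(X))^2 .$$
Define $e_N(\phi)$ in the same way, with the infimum over all measurable procedures using at most $N$ observations in $E$. Each site may depend on the earlier observations and on an independent randomization, and the final estimator is arbitrary. Thus $e_N\le r_N$, and both are nonincreasing in $N$.

We recall some pluripotential theory (Bedford and Taylor (1982, 1986), Klimek (1991)). For continuous psh $v$, the measure $\mathrm{MA}(v)=(2i\partial\bar\partial v)^d$ is locally defined and weakly continuous under uniform convergence. If $h$ is the support function of a convex body $K$, then
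$$\mathrm{MA}(h(\operatorname{Im}z))=d!\,|K|\,dx\quad\text{on }\mathbb R^d.\tag{2.1}$$
For compact $F\subset E$, put
$$u_F=\sup\{v\text{ psh on }\Omega:\ v\le1,\ v\le0\text{ on }F\}.$$
Then $u_F(\bar z)=u_F(z)$ and $u_F\ge\max(1+\rho,\,c|\operatorname{Im}z|)$ for some $c>0$. When $u_F$ is continuous, $\mathrm{MA}(u_F)$ is carried by $F$, and its mass is the capacity $C(F,\Omega)$.

If $F$ is a finite union of closed cubes $P$, then $u_F$ is continuous and
$$u_F\le CV_P.\tag{2.2}$$
Here $V_P(z)=\max_j\log|z_j+\sqrt{z_j^2-1}|\ge0$ in coordinates where $P=[-1,1]^d$. The measure $\mathrm{MA}(V_P)$ is $(2\pi)^d$ times the product arcsine law. For such $F$ and $0<\theta<1$,
$$v\text{ psh on }\{u_F<\theta\},\quad v\le\theta,\quad v|_F\le0\quad\Longrightarrow\quad v\le u_F,\tag{2.3}$$
because $\max(v,u_F)$, extended by $u_F$, competes in the definition of $u_F$.

**LEMMA 2.2.** *If $v\le w$ are continuous and psh on an open set, then $\mathbf 1_{\{v=w\}}\mathrm{MA}(v)\le\mathrm{MA}(w)$.*

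*Proof.* For $\eta>0$ the function $\max(w,v+\eta)$ equals $v+\eta$ near $\{v=w\}$. Its measure therefore dominates the left side. Let $\eta\to0$. □

By Lemma 2.2 and (2.2), $\mathrm{MA}(u_F)$ is absolutely continuous on $\mathbb R^d$ when $F$ is a finite union of cubes.

**LEMMA 2.3.** *Let $E_k$ be the union of the closed dyadic cubes of side $2^{-k}$ contained in $E$. Then $u_{E_k}\to u_E$ uniformly, and $C(E_k,\Omega)\to C(E,\Omega)$.*

*Proof.* The functions $u_{E_k}$ decrease to a psh function that vanishes on the interior of $E$. A segment in the plane is not thin at its endpoint, so by (A1) the limit vanishes on $E$. Dini's theorem gives $\eta_k=\max_Eu_{E_k}\to0$. Since $u_{E_k}-\eta_k\le u_E\le u_{E_k}$, the convergence is uniform. All the measures are carried by $E$, so their masses converge. □

## 3. LOCAL SPECTRUM OF ANALYTIC FUNCTIONS

Fix a small $\varepsilon>0$. Choose $F=E_k$ so that $u=u_F$ satisfies $u\le\varepsilon$ on $E$ and $C(F,\Omega)\ge(1-\varepsilon)C(E,\Omega)$.

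A parameter $n$ will tend to infinity. Constants $c,C>0$ may depend on $\varepsilon$ and on every choice made before $n$. Constants implied by $O(\varepsilon)$ or $O(\sqrt\varepsilon)$ depend only on $d$. The symbol $O(n^{-\infty})$ means $O(n^{-k})$ for every $k$.

**LEMMA 3.1.** *For every sufficiently small $\eta>0$ there are finitely many nonoverlapping closed cubes $Q\subset F$ of equal side, with $|F\setminus\bigcup Q|\le\eta$, and symmetric convex polytopes $K_Q$ with nonempty interior and vertices in $\pi\mathbb Q^d$, such that the support functions $h_Q$ satisfy*
$$h_Q(y)\le u(x+iy)\le(1+\varepsilon)h_Q(y)\tag{3.1}$$
*in a complex neighbourhood of $Q$, and*
$$(2\pi)^{-d}\sum_Q|Q||K_Q|=(1+O(\varepsilon))\gamma^{-d}.\tag{3.2}$$

*Proof.* Let $x_0$ be interior to one of the dyadic cubes forming $F$. We first show that for each $\tau>0$ there is $\delta>0$ such that
$$u(x'+iy')\le(1+\tau)\,u(x+iy)\tag{3.3}$$
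whenever $|x-x_0|,|x'-x_0|,|y|\le\delta$ and $|y'-y|\le\delta|y|$.

We may assume $y\ne0$. Let $\varphi$ be a real polynomial in one variable whose zeros are the coordinates of the vertices of the cubes of $F$. With $z=x+iy$ and $z'=x'+iy'$, put
$$b_j=\frac{z_j'-z_j}{\varphi(z_j)},\qquad G_j(\zeta)=\zeta_j+\varphi(\zeta_j)\Big(\operatorname{Re}b_j+\operatorname{Im}b_j\,\frac{(\zeta-x)\cdot y}{|y|^2}\Big).$$
Then $G$ is a real polynomial map with $G(z)=z'$. We have $|b_j|\le C\delta$ and $|\operatorname{Im}b_j|\le C\delta|y|$, so the large bracket is at most $C\delta$ in modulus on $\Omega$. On each cube of $F$, $|\varphi(\zeta_j)|$ is at most a constant times the distance to the nearer face orthogonal to the $j$th axis. Hence, for small $\delta$, $G$ maps each cube into itself and maps $\{u\le1/(1+\tau)\}$ into $\Omega$. Applying (2.3) to $u\circ G/(1+\tau)$ gives (3.3).

Fix a unit vector $y$ and put $w(\zeta)=u(x_0+\zeta y)$. On the rectangle $|a|\le\delta$, $0\le b\le t$, with $t\le\delta$, (2.2) gives $w(a+ib)\le Cb$. It follows that
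$$w(a+ib)\le(1+\tau)\frac{w(it)}t\,b+C\delta^{-2}\,b\Big(a^2+\frac{t^2-b^2}3\Big).$$
Indeed, the right side is harmonic, and it dominates $w$ on the boundary, by (3.3) on the top side. Take $a=0$, divide by $b$, and let $b\to0$. Then take the lower limit in $t$ and let $\tau\to0$. This shows that
$$h(y)=\lim_{t\downarrow0}u(x_0+ity)/t$$
exists. It is even, positively homogeneous and comparable to $|y|$.

Using (3.3) and a finite net of the unit sphere, we get $u(x+iy)/h(y)\to1$ as $x+iy\to x_0$ with $y\neq0$. Thus $u(x_0+tz)/t\to h(\operatorname{Im}z)$ locally uniformly. The limit is psh, so $h$ is convex, and it is the support function of a symmetric convex body. A slightly smaller polytope satisfies (3.1) near $x_0$.

Remove a thin layer along the faces of the cubes of $F$ and subdivide the rest finely. Compactness gives the cubes $Q$. By (2.1) and Lemma 2.2, $\mathrm{MA}(u)(Q)$ lies between $d!|Q||K_Q|$ and $(1+\varepsilon)^d$ times this number. Since $\mathrm{MA}(u)$ is absolutely continuous, (3.2) follows for small $\eta$. □

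Let $\|\xi\|_Q$ be the norm with unit ball $K_Q$. Let $\mathcal O$ be the real space of holomorphic functions on $\Omega$ with $f(\bar z)=\overline{f(z)}$. The set $D=\{u\le1-\varepsilon\}$ is compact. For real $n>0$ put
$$\|f\|_n=\max\big(\|f\|_F,\ e^{-(1-\varepsilon)n}\|f\|_D\big).$$
Applying (2.3) to $n^{-1}\log(|f|/\|f\|_n)$ gives
$$|f(z)|\le e^{nu(z)}\|f\|_n,\qquad z\in D.\tag{3.4}$$

**LEMMA 3.2.** *For large $n$, the set $F$ is a union of cells of volume at least $cn^{-2d}$, on each of which every $f\in\mathcal O$ has oscillation at most $\|f\|_n/4$. A fixed compact set $Z\subset F$ meets at most $(\mathfrak m(Z)+o(1))n^d$ cells, where $\mathfrak m$ is a finite absolutely continuous measure depending only on $F$ and $\Omega$.*

*Proof.* Identify a cube of $F$ with $[-1,1]^d$ and put $x_j=\cos\theta_j$. By (2.2) and (3.4), $|f|\le C\|f\|_n$ for $|\operatorname{Im}\theta|\le1/n$. Hence $|\nabla_\theta f|\le Cn\|f\|_n$ for real $\theta$. Divide $[0,\pi]^d$ into $\lceil C'n\rceil^d$ equal cubes, with $C'$ large, and take their images. Then $\mathfrak m$ is a multiple of the sum of the arcsine laws. □

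Every $\chi\in C_c^\infty(\operatorname{int}Q)$ has an almost analytic extension $\tilde\chi$. This is a smooth function with $|\bar\partial\tilde\chi|\le C_k|\operatorname{Im}z|^k$ for all $k$, supported in as small a complex neighbourhood of $Q$ as we wish. The next two lemmas show that the frequencies available on $Q$ at level $n$ are essentially those of $nK_Q$.

**LEMMA 3.3.** *Fix $\chi\in C_c^\infty(\operatorname{int}Q)$. If $f\in\mathcal O$ and $\|\xi\|_Q\ge(1+2\varepsilon)n$, then $|\widehat{\chi f}(\xi)|\le C_k|\xi|^{-k}\|f\|_n$ for every $k\ge1$.*

*Proof.* Choose a unit vector $v$ with $\xi\cdot v=\|\xi\|_Qh_Q(v)$, and put $G(z)=f(z)e^{-i\xi\cdot z}$. By (3.1) and (3.4), $|G(x-isv)|\le e^{-cs|\xi|}\|f\|_n$ for $s\ge0$ on the support of $\tilde\chi$. Since $G$ is holomorphic,
$$\frac d{ds}\int(\tilde\chi G)(x-isv)\,dx=2i\int\Big(G\sum_jv_j\frac{\partial\tilde\chi}{\partial\bar z_j}\Big)(x-isv)\,dx .$$
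The right side has modulus at most $C_ks^{k-1}e^{-cs|\xi|}\|f\|_n$. Integrate over $s>0$. □

Put $\Omega'=\{\rho<\varepsilon/2\}$, a bounded neighbourhood of $\overline\Omega$.

**LEMMA 3.4.** *Fix $\chi\in C_c^\infty(\operatorname{int}Q)$. For large integers $n$ and all $\xi\in nK_Q$, there is a complex polynomial $f$ of degree at most $n^2$ such that, uniformly in $\xi$,*
$$\|f-\chi e^{i\xi\cdot x}\|_F=O(n^{-\infty}),\qquad\|f\|_{\Omega'}\le\exp(\|\xi\|_Q+5\varepsilon n).$$

*Proof.* On the bounded pseudoconvex set $U=\{\rho<\varepsilon\}$, define $w=\max((1-\varepsilon)u,\,1+\rho-\varepsilon)$ in $\Omega$ and $w=1+\rho-\varepsilon$ elsewhere. Then $w$ is psh, $0\le w\le1$, and $w=(1-\varepsilon)u$ near $F$.

Put $s=(\|\xi\|_Q+\varepsilon n)/(1-\varepsilon)\le\|\xi\|_Q+4\varepsilon n$. By (3.1), on the support of $\tilde\chi$,
$$|e^{i\xi\cdot z}|e^{-sw}\le e^{-\varepsilon nh_Q(\operatorname{Im}z)}.$$
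So the $\bar\partial$-closed form $\alpha=e^{i\xi\cdot z}\bar\partial\tilde\chi$ satisfies $|\alpha|e^{-sw}=O(n^{-\infty})$. By Hörmander (1990), Th. 4.4.2, there is $v$ with $\bar\partial v=\alpha$ and
$$\|ve^{-sw}\|_{L^2(U)}\le C\|\alpha e^{-sw}\|_{L^2(U)}=O(n^{-\infty}).$$
The function $f_0=\tilde\chi e^{i\xi\cdot z}-v$ is holomorphic on $U$, and $\|f_0\|_{L^2(U)}\le Ce^s$.

By (2.2), $u\le C\operatorname{dist}(\cdot,F)^{1/2}$. Hence $sw\le C$ on each complex ball $B$ of radius $r=n^{-2}$ centred at a point $x\in F$. The inequality
$$|v(x)|\le C\big(r^{-d}\|v\|_{L^2(B)}+r\|\bar\partial v\|_B\big)$$
(Hörmander and Wermer (1968)) gives $\|v\|_F=O(n^{-\infty})$.

The compact set $\{\rho\le\varepsilon/2\}\subset U$ is polynomially convex. By the Bernstein–Walsh theorem (Siciak (1962)) and uniform boundedness, $f_0$ is approximated on it within $Ce^{-ck}\|f_0\|_{L^2(U)}$ by a polynomial of degree $k$. Take $k=n^2$. □

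## 4. LOWER BOUNDS FOR LINEAR AND NON-LINEAR ESTIMATORS

With the infimum over linear rules of size $N$, define
$$\mathcal E_N(\phi)=\inf_L\ \sup\{|I_\phi(f)-L(f)|:\ f\text{ a polynomial},\ \|f\|_{\Omega'}\le1\}.$$

**LEMMA 4.1.** *We have $e_N(\phi)\ge c\,\mathcal E_N(\phi)^2$, with $c$ independent of $N$ and $\phi$.*

*Proof.* Let $H$ be the real Hilbert space of square integrable holomorphic functions on $\Omega'$ with $f(\bar z)=\overline{f(z)}$. Let $(\psi_k)$ be an orthonormal basis and let the $\zeta_k$ be independent standard normal variables. The sum $\sum|\psi_k|^2$ is bounded on $\Omega$, so $X=c_0\sum\zeta_k\psi_k$ lies in $\mathbf H^\infty$ for small $c_0>0$.

Condition on the randomization and then successively on the observations. The conditional law of $X$ is Gaussian, with the same covariance as if the realized sites had been fixed in advance (Traub, Wasilkowski and Woźniakowski (1988), Ch. 6). The conditional variance of $I_\phi(X)$ is therefore at least $c_0^2\inf_L\|I_\phi-L\|_{H^*}^2$. Finally, a polynomial bounded by 1 on $\Omega'$ is $f_1+if_2$, with $f_1,f_2\in H$ of norm at most $C$. □

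Fix cubes as in Lemma 3.1, of side $\ell_0$. Choose a rational $\ell\in((1-\varepsilon)\ell_0,\ell_0)$ and put $\Lambda=(2\pi/\ell)\mathbb Z^d$. For each $Q$, take $\chi\ge0$ of Gevrey class $3/2$, supported in $\operatorname{int}Q$ and positive on a closed cube of side $\ell$. Set
$$\chi_Q=\chi\Big/\Big(\ell^d\sum_{k\in\mathbb Z^d}\chi^2(\cdot+\ell k)\Big)^{1/2}.$$
This function is in the same Gevrey class, and
$$|\hat\chi_Q(\xi)|\le Ce^{-c|\xi|^{2/3}}\quad(\xi\in\mathbb R^d),\qquad\int\chi_Q^2e^{i\xi\cdot x}dx=\mathbf 1_{\{\xi=0\}}\quad(\xi\in\Lambda).\tag{4.1}$$

### 4.1. Typical weights

Let $W$ be the centred stationary Gaussian field on $\mathbb R^d$ with spectral density $\exp(-|\xi|^{1/2})$. Its paths are $C^\infty$. It serves only to select a weight, which is then known to the statistician.

**THEOREM 4.2.** *Let $d\ge1$ and let $\phi_0\in L^1(E)$ be real. For almost every path of $W$,*
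$$e_N(\phi_0+W)\ge\exp\{-(2\gamma+o(1))((d+1)N)^{1/d}\}.$$

*Proof.* Take one $\xi$ from each pair $\pm\xi\neq0$ in $\Lambda\cap nK_Q$. Let $g_1,\dots,g_m$ be all the resulting functions $\sqrt2\chi_Q\cos\xi\cdot x$ and $\sqrt2\chi_Q\sin\xi\cdot x$. They are orthonormal by (4.1), and (3.2) gives $m=(1+O(\varepsilon))(n/\gamma)^d$. Lemma 3.4 provides real polynomials $f_i$ of degree at most $n^2$ with
$$\|f_i-g_i\|_F=O(n^{-\infty}),\qquad\|f_i\|_{\Omega'}\le2e^{(1+5\varepsilon)n}.$$

Consider the Gaussian vector $Y=(I_{\phi_0+W}(f_i))_{i\le m}$, with covariance matrix $\Gamma$. For a unit vector $a$, put $f=\sum a_if_i$ and $g=\sum a_ig_i$. For large $n$, the Plancherel formula, the Cauchy–Schwarz inequality and (4.1) give
$$\frac14\le\Big(\int_Efg\Big)^2\le C\operatorname{Var}(I_W(f))\int|\hat g(\xi)|^2e^{|\xi|^{1/2}}d\xi\le e^{C\sqrt n}\operatorname{Var}(I_W(f)).$$
Thus all eigenvalues of $\Gamma$ are at least $e^{-C\sqrt n}$.

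Let $N=\lfloor(1-\varepsilon)m/(d+1)\rfloor$ and $q=(d+1)N$. The vectors $(L(f_i))_{i\le m}$ lie in the image $\Sigma$ of $\mathbb R^q$ under a polynomial map of degree at most $n^2+1$. The affine map $y\mapsto\Gamma^{-1/2}(y-\mathbb EY)$ sends $Y$ to a standard Gaussian vector $Y'$. It sends $\Sigma$ to the image $\Sigma'$ of another such polynomial map $(P_1,\dots,P_m)$.

By Warren (1968), in the form given by Alon (1995), $s\ge q$ real polynomials of degree at most $\Delta$ in $q$ variables have at most $(8e\Delta s/q)^q$ sign vectors, zeros included. Put $\delta=e^{-\sqrt n}$ and apply this to the polynomials $P_i-k\delta$, where $k\in\mathbb Z$ and $|k\delta|\le n+2$. It follows that $\Sigma'\cap[-n-1,n+1]^m$ is covered by at most $(n^C/\delta)^q$ cubes of side $\delta$. The density of $Y'$ is at most 1, so
$$\mathbb P(\operatorname{dist}(Y',\Sigma')<\delta)\le2me^{-n^2/2}+(n^C/\delta)^q(3\delta)^m\le2me^{-n^2/2}+(3n^C\delta^\varepsilon)^m .$$

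This is summable in $n$. Almost surely, then, $\operatorname{dist}(Y,\Sigma)\ge e^{-C\sqrt n}$ for all large $n$, and hence
$$\mathcal E_N(\phi_0+W)\ge e^{-(1+6\varepsilon)n},\qquad(d+1)N=(1+O(\varepsilon))(n/\gamma)^d.$$
Apply Lemma 4.1 and monotonicity in $N$, and let $\varepsilon\to0$ along a sequence. □

### 4.2. Least favourable weights in dimensions one and two

In low dimensions some oscillating weights are harder than the parameter count predicts.

**THEOREM 4.3.** *For $d=1,2$,*
$$\sup_{|\phi|\le1}e_N(\phi)\ge\exp\{-(2\gamma+o(1))(\kappa_dN)^{1/d}\}.$$

*Proof.* In these dimensions $\kappa_d=d^d/d!$. A facet $\sigma$ of $K_Q$ has $d$ vertices $v_1,\dots,v_d$. Put
$$\omega_\sigma=\frac1d\sum_jv_j,\qquad S_\sigma=\Big\{\frac1d\sum_jt_jv_j:\ \varepsilon\le t_j\le1-\varepsilon\Big\}.$$
For each $Q$ the sets $S_\sigma$ are disjoint and have total volume $(1-2\varepsilon)^d|K_Q|/\kappa_d$. The map $\xi\mapsto\omega_\sigma-\xi$ is an involution of $S_\sigma$, on which $\|\xi\|_Q+\|\omega_\sigma-\xi\|_Q=1$.

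Restrict $n$ to multiples of a fixed integer, so that all $n\omega_\sigma$ lie in $\Lambda$. Enumerate as $(Q_i,\xi_i)$, $i\le M$, the pairs $(Q,\xi)$ with $\xi\in\Lambda\cap nS_\sigma$ for some facet $\sigma$ of $K_Q$. Put $l_i=\|\xi_i\|_{Q_i}$. The involutions and (3.2) give
$$\sum_il_i=Mn/2,\qquad M=(1+O(\varepsilon))(n/\gamma)^d/\kappa_d.\tag{4.2}$$
Let $f_i$ be the polynomial of Lemma 3.4 for $\chi_{Q_i}$ and $\xi_i$.

*The weight.* Take real $\chi'_Q\in C_c^\infty(\operatorname{int}Q)$ equal to 1 on the support of $\chi_Q$. The function
$$\phi_1=\sum_Q\chi'_Q\sum_\sigma e^{-in\omega_\sigma\cdot x}$$
is real by symmetry and bounded uniformly in $n$. With $n'=n/(1+2\varepsilon)$, Lemma 3.3 gives $|I_{\phi_1}(f)|\le O(n^{-\infty})\|f\|_{n'}$ on $\mathcal O$. Lemma 3.2 gives
$$\|f\|_{n'}\le Cn^{2d}\|f\|_{L^1(F)}+e^{-(1-3\varepsilon)n}\|f\|_D .$$
By the Hahn–Banach theorem, $I_{\phi_1}$ splits into two functionals bounded by $O(n^{-\infty})$ times the respective terms. The first is $I_\psi$, where $\psi$ vanishes off $F$ and $\|\psi\|_\infty=O(n^{-\infty})$. So $\phi=\phi_1-\psi$ satisfies $|\phi|\le C$ and
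$$|I_\phi(f)|\le e^{-(1-3\varepsilon)n}\|f\|_D,\qquad f\in\mathcal O.\tag{4.3}$$

*The Hankel matrix.* Let $B=(I_\phi(f_if_j))_{i,j\le M}$. By (4.1), up to $O(n^{-\infty})$, the entry $B_{ij}$ is 1 if $Q_i=Q_j$ and $\xi_i+\xi_j=n\omega_\sigma$ for a facet $\sigma$ of $K_{Q_i}$, and is 0 otherwise.

Suppose $\xi_i+\xi_j=n\omega_\sigma$. Either both points lie in $nS_\sigma$ and $l_i+l_j=n$, or $l_i+l_j\ge(1+c)n$. Indeed, the linear form equal to 1 on $\sigma$ is at most $\|\cdot\|_Q$ everywhere, and is strictly smaller on the compact sets $S_{\sigma'}$, $\sigma'\ne\sigma$.

Multiply row $i$ and column $i$ by $e^{-b(l_i/n-1/2)}$, where $b$ is a large constant. By (4.2) the determinant is unchanged. The entries of the first kind form a permutation matrix. Those of the second kind become at most $e^{-bc}$, and there are boundedly many in each row and column. For large $n$ the new matrix is thus within $1/2$ of a permutation matrix in operator norm. Hence $|\det B|\ge2^{-M}$.

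*Singular values.* The polynomials $\tilde f_i=e^{-l_i-5\varepsilon n}f_i$ are bounded by 1 on $\Omega'$. Let $s_1\ge\dots\ge s_M$ be the singular values of $(I_\phi(\tilde f_i\tilde f_j))$. For large $n$, (4.2) and (4.3) give
$$s_1\cdots s_M\ge e^{-(1+11\varepsilon)nM},\qquad s_1\le e^{-(1-4\varepsilon)n}.$$
With $N=\lfloor(1-\sqrt\varepsilon)M\rfloor$ we obtain $(e^ns_{N+1})^{M-N}\ge e^{-15\varepsilon nM}$, and so $s_{N+1}\ge e^{-(1+15\sqrt\varepsilon)n}$.

For any rule $L$ of size $N$, the matrix $(L(\tilde f_i\tilde f_j))$ has rank at most $N$. Therefore $\mathcal E_N(\phi)\ge s_{N+1}/M$, while $\kappa_dN=(1+O(\sqrt\varepsilon))(n/\gamma)^d$. Divide $\phi$ by $C$, apply Lemma 4.1 and monotonicity, and let $\varepsilon\to0$. □

## 5. NULL DESIGNS

**DEFINITION 5.1.** Let $V$ be a finite-dimensional space of smooth real functions on an open set $U\subset\mathbb R^d$. Define $\Phi:(\mathbb R\times U)^J\to V^*$ by $\Phi(c,s)(f)=\sum_jc_jf(s_j)$. A *null design* of size $J$ is a zero of $\Phi$ at which the differential is onto. Equivalently, for $f\in V$,
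$$\sum_jc_jf(s_j)=0,\tag{5.1}$$
$$f(s_j)=0\text{ and }c_j\nabla f(s_j)=0\text{ for all }j\quad\Longrightarrow\quad f=0.\tag{5.2}$$
The least size of a null design is denoted by $\nu(V)$.

Passing to a subspace does not increase $\nu$. A change of variables, or multiplication of $V$ by a nonvanishing function, leaves $\nu$ unchanged. By the implicit function theorem, a zero with surjective differential persists under small local $C^1$ perturbations of $\Phi$.

For finite $A=-A\subset\mathbb Z^d$, let $\mathcal T(A)$ be the space of real trigonometric polynomials with frequencies in $A$.

**PROPOSITION 5.2.** *For each $\varepsilon>0$ there is $C=C(\varepsilon,d)$ such that, for all integers $R\ge1$ and all $A=-A\subset\mathbb Z^d\cap[-R,R]^d$,*
$$\nu(\mathcal T(A))\le(1+\varepsilon)|A|/\kappa_d+CR^{d-1}.$$

*Proof.* For finite $S\subset\mathbb Z^d$, let $\nu(S)$ be the value of $\nu$ for the span of the monomials $x^\alpha$, $\alpha\in S$, on $(0,\infty)^d$. Define $\nu_0(S)$ in the same way, requiring (5.2) only. Both are invariant under translations of $S$. Write $[k]=\{0,\dots,k-1\}$.

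*Step 1: cutting.* If an affine function $\lambda(\alpha)=w\cdot\alpha-b$ is negative on $S_1$ and positive on $S_2$, then
$$\nu(S_1\cup S_2)\le\nu(S_1)+\nu(S_2),$$
and likewise for $\nu_0$. To see this, use points $e^{-tw}x_j$ with coefficients $e^{tb}c_j$, and points $e^{tw}x'_j$ with coefficients $e^{-tb}c'_j$. The points are scaled coordinatewise. The component $\alpha$ of $\Phi$ becomes
$$e^{-t\lambda(\alpha)}\sum_jc_jx_j^\alpha+e^{t\lambda(\alpha)}\sum_jc'_j(x'_j)^\alpha .$$
Divide it by $e^{t|\lambda(\alpha)|}$. As $t\to\infty$, the resulting map converges locally in $C^1$ to the product of the maps for $S_1$ and $S_2$. Both inequalities follow.

*Step 2: simplices.* If $S$ is affinely independent, the point $(1,\dots,1)$ shows that $\nu_0(S)=1$.

Put $q=\min(d,3)$ and $B'=[5]\times[6]\times\dots\times[d+1]$, a single point if $d\le3$. We claim that if $S\subset\mathbb Z^q$ consists of $2^{q-1}$ affinely independent points, then
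$$\nu_0(S\times B')\le r:=2^{q-1}|B'|/\kappa_d.\tag{5.3}$$
For $d\le3$ we have $r=1$, and the claim is already proved.

For $d>3$, consider affinely independent points $v_0,\dots,v_k\in\mathbb Z^k$. Some affine function takes the value $i+(k+1)h$ at $(v_i,h)$. Its level sets cut $\{v_0,\dots,v_k\}\times[k+2]$ into blocks of $k+2$ consecutive points. Each block has a point over every $v_i$ and two points over one of them, so it is affinely independent in $\mathbb Z^{k+1}$. Doing this for $k=3,\dots,d-1$ cuts $S\times B'$ into affinely independent sets of size $d+1$. Step 1 gives (5.3).

*Step 3: a box.* For an integer $m\ge1$, let $V$ consist of the real-valued combinations of
$$e^{ik\cdot\theta}y^\beta,\qquad\theta\in\mathbb R^q,\ y\in\mathbb R^{d-q},\ k\in\mathbb Z^q,\ |k|_\infty<m,\ \beta\in B'.$$
Let $G_0$ be the grid $(2\pi/m)\mathbb Z^q$ modulo $2\pi$, and put $G_1=G_0+(\pi/m)(1,\dots,1)$. Their union $G$ is a group of order $2m^q$.

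Two frequencies define the same character of $G$ exactly when they differ by $ml$, with $l\in\mathbb Z^q$ and $\sum l_j$ even. Within $\{-m,\dots,m-1\}^q$, each class $S$ therefore consists of alternate vertices of a cube. It is a point, a pair of points or a regular tetrahedron, so (5.3) applies to it.

Full rank of the values and gradients at $r$ points is expressed by a minor, which is a Laurent polynomial in these points. A nonzero Laurent polynomial does not vanish identically on a product of unit circles and real lines. Hence generic points $(\theta^i,y^i)$, $i\le r$, have the following property for all classes $S$ at once: no nonzero complex combination of the $e^{ik\cdot\theta}y^\beta$, $(k,\beta)\in S\times B'$, vanishes with its gradient at all of them.

Take the points $(\theta^i+g,y^i)$, with coefficient $1$ for $g\in G_0$ and $-1$ for $g\in G_1$. Both grids average $e^{ik\cdot\theta}$ to $\mathbf 1_{\{k=0\}}$ when $|k|_\infty<m$, so (5.1) holds. Suppose that $f\in V$ vanishes with its gradient at all these points. Averaging its translates against the characters of $G$ shows that its component in each class vanishes with its gradient at every $(\theta^i,y^i)$. Thus $f=0$, and (5.2) holds.

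We may assume that no angular coordinate of these points equals $\pi$ modulo $2\pi$. Substitute $x_j=\tan(\theta_j/2)$ and multiply by $\prod_{j\le q}(1+x_j^2)^{m-1}$. Then $V$ becomes the span of the monomials with exponents in $B=[2m-1]^q\times B'$. This space is translation invariant, so the design can be moved into $(0,\infty)^d$. Fixing $m$ large, we get
$$\nu(B)\le2m^qr=\Big(\frac{2m}{2m-1}\Big)^q\frac{|B|}{\kappa_d}\le(1+\varepsilon)\frac{|B|}{\kappa_d}.\tag{5.4}$$

*Step 4: general frequencies.* Choose rationally independent $w_1,\dots,w_d>0$. Each nonzero $f\in\mathcal T(A)$ has a unique Taylor monomial $x^\alpha$ at 0 of least weight $w\cdot\alpha$. By Gaussian elimination, the set $\Delta$ of these exponents has $|A|$ elements. There is a basis $(f_\alpha)_{\alpha\in\Delta}$ such that
$$t^{-w\cdot\alpha}f_\alpha(t^{w_1}x_1,\dots,t^{w_d}x_d)\to x^\alpha\qquad(t\downarrow0)$$
locally in $C^1$. Hence $\nu(\mathcal T(A))\le\nu(\Delta)$.

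Since $\mathcal T(A)$ is stable under differentiation, $\alpha\in\Delta$ and $0\le\alpha'\le\alpha$ imply $\alpha'\in\Delta$. A nonzero trigonometric polynomial of degree at most $R$ in one variable has no zero of order $2R+1$. Restriction to the axes therefore gives $\Delta\subset[2R+1]^d$.

Tile $\mathbb Z_{\ge0}^d$ by translates of $B$. If a tile meets $\Delta$ and no coordinate hyperplane, the tile diagonally below it is contained in $\Delta$. So at most $|A|/|B|+CR^{d-1}$ tiles meet $\Delta$. Step 1 and (5.4) finish the proof. □

## 6. CONSTRUCTION OF OPTIMAL ESTIMATORS

The designs of Section 5 may be very badly conditioned. We use each at one fixed size and repeat it periodically, so that its conditioning enters only as a constant.

**THEOREM 6.1.** *Let $d\ge1$ and $1\le p\le\infty$. For every real $\phi$ with $\|\phi\|_{L^1(E)}\le1$, there are linear rules $L_N(f)=\sum_{j\le N}a_jf(t_j)$ such that*
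$$\sup_{X\in\mathbf H^p}\mathbb E\,(I_\phi(X)-L_N(X))^2\le\exp\{-(2\gamma+o(1))(\kappa_dN)^{1/d}\}$$
*and $\sum_j|a_j|\le\exp o(N^{1/d})$. Both bounds are uniform in $\phi$.*

*Proof. Step 1: the initial design.* Choose the cubes $Q$ of Lemma 3.1, and slightly smaller concentric closed cubes $Q^-$, so that the closure $Z$ of $F\setminus\bigcup Q^-$ satisfies $\mathfrak m(Z)\le\varepsilon\gamma^{-d}$. In this section $\chi_Q\in C_c^\infty(\operatorname{int}Q)$ denotes a real cutoff equal to 1 near $Q^-$. Put
$$A_Q=\big((1+2\varepsilon)TK_Q+[-1,1]^d\big)\cap\mathbb Z^d.$$
By Proposition 5.2 we can fix $T$ so large that each $\mathcal T(A_Q)$ has a null design $(c_j,s_j)$ of size at most $(1+O(\varepsilon))T^d|K_Q|/\kappa_d$.

Use all the points
$$t=\frac Tn(s_j+2\pi k)\in Q,\quad k\in\mathbb Z^d,\qquad\text{with coefficients }c_t=c_j\chi_Q(t).$$
Add one point, with coefficient $c_t=0$, from each cell of Lemma 3.2 that meets $Z$. Coinciding points are counted separately. By (3.2), for large $n$ the number of points is at most
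$$(1+O(\varepsilon))(n/\gamma)^d/\kappa_d.\tag{6.1}$$

*Step 2: the design is almost null.* By Poisson summation, the contribution of $Q$ to $\sum_tc_tf(t)$ is
$$\Big(\frac n{2\pi T}\Big)^d\sum_{l\in\mathbb Z^d}\Big(\sum_jc_je^{il\cdot s_j}\Big)\widehat{\chi_Qf}(nl/T).$$
The terms with $l\in A_Q$ vanish by (5.1), and Lemma 3.3 applies to the others. Hence
$$\Big|\sum_tc_tf(t)\Big|\le O(n^{-\infty})\|f\|_n,\qquad f\in\mathcal O.\tag{6.2}$$

*Step 3: a sampling inequality.* Put $S(f)=\max_t\max(|f(t)|,\ n^{-1}|c_t\nabla f(t)|_\infty)$. We claim that there is $\beta\in(0,1/4]$ such that, for all large $n$ and all $f\in\mathcal O$,
$$\beta\|f\|_n\le\max\big(S(f),\ e^{-(1-\varepsilon)n}\|f\|_D\big).\tag{6.3}$$
It suffices to show that $\|f\|_n=1$ and $S(f)\le\beta$ imply $\|f\|_F\le1/2$. On $Z$ this bound follows from Lemma 3.2.

If the claim fails, then for some $Q$ and a sequence of $n\to\infty$ there are $f_n$ and $x_n\in Q^-$ with
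$$\|f_n\|_n=1,\qquad S(f_n)\to0,\qquad|f_n(x_n)|>1/2.$$
Write $x_n=(T/n)(\theta_n+2\pi k_n)$ with $\theta_n\in[0,2\pi]^d$ and $k_n\in\mathbb Z^d$. Put $g_n(z)=f_n((T/n)(z+2\pi k_n))$. By (3.1), (3.4) and Montel's theorem, a subsequence converges to an entire function $g\not\equiv0$, real on $\mathbb R^d$, with
$$|g(z)|\le\exp\{(1+\varepsilon)Th_Q(\operatorname{Im}z)\}.$$
By the Paley–Wiener–Schwartz theorem its spectrum lies in $(1+\varepsilon)TK_Q$. Both $g$ and $c_j\nabla g$ vanish on $s_j+2\pi\mathbb Z^d$.

Let $\psi(x)=\prod_i(2\sin(x_i/2)/x_i)^2$, whose spectrum is $[-1,1]^d$. For $x_0\in\mathbb R^d$ put
$$G(x)=\sum_{k\in\mathbb Z^d}g(x+2\pi k)\,\psi(x-x_0+2\pi k).$$
The series converges locally in $C^1$, because $g$ and $\nabla g$ are bounded on $\mathbb R^d$. Its Fourier coefficients vanish outside $A_Q$, and $G(s_j)=0$, $c_j\nabla G(s_j)=0$. By (5.2), $G=0$. But $G(x_0)=g(x_0)$ and $x_0$ is arbitrary. This contradiction proves (6.3).

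*Step 4: moving the points.* Let $\mathcal X$ be the dual of $(\mathcal O,\|\cdot\|_n)$. Let $\mathcal Y$ be the Banach space of triples $y=((a_t),(b_t),\lambda)$, where $a_t\in\mathbb R$, $b_t\in\mathbb R^d$ with $b_t=0$ if $c_t=0$, and $\lambda\in(\mathcal O,\|\cdot\|_D)^*$. Its norm is $\sum|a_t|+\sum|b_t|_1+\|\lambda\|$. For $\|y\|\le1$ define $\Psi(y)\in\mathcal X$ by
$$\Psi(y)(f)=\sum_t(c_t+a_t)f(t+b_t/n)+e^{-(1-\varepsilon)n}\lambda(f).$$
For large $n$ the moved points stay in their cubes $Q$. The differential at 0 is
$$\Psi'y\,(f)=\sum_t\big(a_tf(t)+n^{-1}c_t\,b_t\cdot\nabla f(t)\big)+e^{-(1-\varepsilon)n}\lambda(f).$$
By (6.3) and the Hahn–Banach theorem, every $\mu\in\mathcal X$ equals $\Psi'y$ for some $y$ with $\|y\|\le\|\mu\|/\beta$.

By (3.1), (3.4) and Cauchy's estimates, $|\partial^\alpha f|\le Cn^{|\alpha|}\|f\|_n$ on each $Q$ for $|\alpha|\le2$. The $c_t$ are bounded. So $\Psi-\Psi'$ has Lipschitz constant at most $Cr$ on the ball of radius $r\le1$. Fix $r$, independent of $n$, with $Cr\le\beta/2$.

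Suppose $\|\mu-\Psi(0)\|\le\beta r/2$. Starting from $y_0=0$, choose $y_{k+1}$ with
$$\Psi'(y_{k+1}-y_k)=\mu-\Psi(y_k),\qquad\|y_{k+1}-y_k\|\le\|\mu-\Psi(y_k)\|/\beta.$$
The residual is at least halved at each step. The iterates therefore stay in the ball of radius $r$ and converge to a solution of $\Psi(y)=\mu$. By (6.2), for large $n$ this applies to every $\mu$ with $\|\mu\|\le\sigma:=\beta r/4$.

*Step 5: the estimator.* Since $u\le\varepsilon$ on $E$, (3.4) gives $\|I_\phi\|_{\mathcal X}\le e^{\varepsilon n}$. Solve $\Psi(y)=\sigma e^{-\varepsilon n}I_\phi$ and put
$$L(f)=\sigma^{-1}e^{\varepsilon n}\sum_t(c_t+a_t)f(t+b_t/n).$$
The absolute values of its coefficients sum to at most $Cn^de^{\varepsilon n}$, and
$$|I_\phi(f)-L(f)|\le Ce^{-(1-2\varepsilon)n}\|f\|_D,\qquad f\in\mathcal O.$$

We pass to fields as in Benhenni and Istas (1998). For $X\in\mathbf H^p$, let $Y=I_\phi(X)-L(X)$ and $f(z)=\mathbb E(X(z)Y)$. Then $f\in\mathcal O$, $\|f\|_D\le C(\mathbb EY^2)^{1/2}$, and $I_\phi(f)-L(f)=\mathbb EY^2$. Hence $\mathbb EY^2\le Ce^{-2(1-2\varepsilon)n}$.

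Given $N$, take the largest $n$ for which (6.1) is at most $N$. Letting $\varepsilon\to0$ slowly with $N$ proves both bounds. □

## 7. EXACT RATES OF CONVERGENCE

**THEOREM 7.1.** *Assume (A1) and (A2), and let $1\le p\le\infty$.*

*(i) For every $d\ge1$,*
$$\lim_{N\to\infty}\frac{-\log\sup_{|\phi|\le1}e_N(\phi)}{N^{1/d}}=4\pi\left(\frac{\kappa_d\,d!}{C(E,\Omega)}\right)^{1/d}.$$

*(ii) For $d\ge3$, every real $\phi_0\in L^1(E)$ and almost every path of the field $W$ of Section 4.1,*
$$\lim_{N\to\infty}\frac{-\log e_N(\phi_0+W)}{N^{1/d}}=4\pi\left(\frac{(d+1)!}{C(E,\Omega)}\right)^{1/d}.$$

*Both statements also hold with $r_N$ in place of $e_N$.*

*Proof.* The risks are homogeneous of degree two in $\phi$, and $e_N\le r_N$. Theorem 6.1 gives all the upper bounds on the risks. Theorem 4.2 gives the lower bound in (ii). Since the paths of $W$ are bounded on $E$, it also gives the lower bound in (i) for $d\ge3$. Theorem 4.3 covers $d=1,2$. □

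**REMARK 7.2.** Suppose that the designs are fixed without knowledge of $W$, and only the coefficients are adapted to it. The proof of Theorem 4.2 then applies with $q=N$, and almost surely the risk is at least $\exp\{-(2\gamma+o(1))N^{1/d}\}$. For $d\ge3$, such designs need asymptotically at least $d+1$ times as many observations for the same accuracy.

**EXAMPLE 7.3.** Let $E=[-1,1]^d$. Let $\Omega$ be the product of $d$ open ellipses with foci $\pm1$ and sum of semiaxes $\varrho>1$. Then $u_E=V_E/\log\varrho$ and $C(E,\Omega)=(2\pi/\log\varrho)^d$. For $d\ge3$ and almost every weight $1+W$, the minimax risk is
$$\varrho^{-(2+o(1))((d+1)!\,N)^{1/d}}.$$
Since $\|W\|_E<1/2$ has positive probability, this includes strictly positive $C^\infty$ weights.

**REMARK 7.4.** For a prescribed weight such as $\phi=1$, we prove only the upper bound on the risk, and special structure may give a larger exponent. For typical smooth weights in the plane, Theorems 4.2 and 6.1 place the factor multiplying $N$ between 2 and 3, and we do not determine it. Theorem 6.1 is an existence result, and its coefficients need not be positive.

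## REFERENCES

- ADAMJAN, V.M., AROV, D.Z., KREIN, M.G. (1971). Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem. *Math. USSR Sb.* **15** 31–73.
- ALON, N. (1995). Tools from higher algebra. In *Handbook of Combinatorics*, Elsevier, 1749–1783.
- ANDERSSON, J.-E., BOJANOV, B. (1984). A note on the optimal quadrature in $H^p$. *Numer. Math.* **44** 301–308.
- BAKHVALOV, N.S. (1967). On the optimal speed of integrating analytic functions. *USSR Comput. Math. Math. Phys.* **7** 63–75.
- BANDTLOW, O.F., NIVOCHE, S. (2022). New solution of a problem of Kolmogorov on width asymptotics in holomorphic function spaces. *J. Eur. Math. Soc.* **24**; arXiv:1906.00918.
- BEDFORD, E., TAYLOR, B.A. (1982). A new capacity for plurisubharmonic functions. *Acta Math.* **149** 1–40.
- BEDFORD, E., TAYLOR, B.A. (1986). The complex equilibrium measure of a symmetric convex set in $\mathbb R^n$. *Trans. Amer. Math. Soc.* **294** 705–717.
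- BENHENNI, K., CAMBANIS, S. (1992). Sampling designs for estimating integrals of stochastic processes. *Ann. Statist.* **20** 161–194.
- BENHENNI, K., ISTAS, J. (1998). Minimax results for estimating integrals of analytic processes. *ESAIM Probab. Statist.* **2** 109–121.
- BEURLING, A. (1989). *Collected Works, Vol. 2: Harmonic Analysis*. Birkhäuser, Boston.
- BLEKHERMAN, G., TEITLER, Z. (2015). On maximum, typical and generic ranks. *Math. Ann.* **362** 1021–1031.
- BURNS, D., LEVENBERG, N., MA'U, S., RÉVÉSZ, SZ. (2010). Monge–Ampère measures for convex bodies and Bernstein–Markov type inequalities. *Trans. Amer. Math. Soc.* **362**; arXiv:0705.1095.
- DE BOOR, C., RON, A. (1990). On multivariate polynomial interpolation. *Constr. Approx.* **6** 287–302.
- DE PARIS, A. (2016). The asymptotic leading term for maximum rank of ternary forms of a given degree. *Linear Algebra Appl.* **500**; arXiv:1510.08048.
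- DRAISMA, J. (2008). A tropical approach to secant dimensions. *J. Pure Appl. Algebra* **212** 349–363.
- FINSKI, S. (2026). Metric entropy of the space of holomorphic functions. arXiv:2607.18890.
- GRAVES, L.M. (1950). Some mapping theorems. *Duke Math. J.* **17** 111–114.
- HÖRMANDER, L. (1990). *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland, Amsterdam.
- HÖRMANDER, L., WERMER, J. (1968). Uniform approximation on compact sets in $\mathbb C^n$. *Math. Scand.* **23** 5–21.
- HUANG, X. (2026). Polynomial spaces are locally Paley–Wiener: spectral geometry and sampling redundancy. arXiv:2611.25844.
- KLIMEK, M. (1991). *Pluripotential Theory*. Oxford University Press.
- NIVOCHE, S. (2004). Proof of a conjecture of Zahariuta concerning a problem of Kolmogorov on the $\varepsilon$-entropy. *Invent. Math.* **158** 413–450.
- RITTER, K. (2000). *Average-Case Analysis of Numerical Problems*. Lecture Notes in Math. **1733**, Springer.
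- SACKS, J., YLVISAKER, D. (1966). Designs for regression problems with correlated errors. *Ann. Math. Statist.* **37** 66–89.
- SICIAK, J. (1962). On some extremal functions and their applications in the theory of analytic functions of several complex variables. *Trans. Amer. Math. Soc.* **105** 322–357.
- TRAUB, J.F., WASILKOWSKI, G.W., WOŹNIAKOWSKI, H. (1988). *Information-Based Complexity*. Academic Press, Boston.
- WARREN, H.E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* **133** 167–178.
- XIAO, H., GIMBUTAS, Z. (2010). A numerical algorithm for the construction of efficient quadrature rules in two and higher dimensions. *Comput. Math. Appl.* **59** 663–676.
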